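# The optimal size of rank conditions for chains of Sylvester-type quaternion matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** He proved that the system of quaternion matrix equations $A_iX_iB_i+C_iX_{i+1}D_i=E_i$, $i=1,\dots,k$, is consistent if and only if $2k(k+1)$ rank equalities hold. The matrix $E_i$ is written $4i(k+1-i)$ times in these equalities. We prove that this number is optimal for every $i$ and $k$. The lower bound holds for explicit coefficients of size polynomial in $k$. It covers every criterion based on the ranks of expressions formed from the right-hand sides and arbitrary constant matrices by sums, products and conjugate transposes. The corresponding criterion for $\eta$-Hermitian right-hand sides and solutions is optimal in the same sense. In contrast, if intermediate results may be reused, then a fixed sequence of $O(k)$ sums, differences, products and Moore–Penrose inverses solves every consistent system.

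## 1. Introduction

This paper concerns the length of solvability conditions for the system of coupled two-sided Sylvester-type quaternion matrix equations

$$A_iX_iB_i+C_iX_{i+1}D_i=E_i,\qquad i=1,\dots,k, \tag{1.1}$$

with coefficients $A_i,B_i,C_i,D_i$, right-hand side $E=(E_1,\dots,E_k)$ and unknowns $X_1,\dots,X_{k+1}$. Baksalary and Kala [1] treated $k=1$ over a field. He, Agudelo, Wang and De Moor [8] treated $k=3$ and conjectured a criterion for all $k$, consisting of $2k(k+1)$ rank equalities. He [7] proved the conjecture, and Wang and Xie [13] extended the result to a system with $3k+1$ unknowns. Criteria of Roth type are also available [4, 5], but they ask for the existence of nonsingular matrices and are not lists of ranks. In [7] there is also a criterion with $k(k+1)$ equalities for the system

$$A_iX_iA_i^{\eta*}+C_iX_{i+1}C_i^{\eta*}=E_i\quad(i=1,\dots,k),\qquad X_j=X_j^{\eta*}\quad(j=1,\dots,k+1). \tag{1.2}$$

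How much shorter can such criteria be? The number of equalities alone is not a useful measure, since block diagonal sums merge all of them into one. We count how often each $E_i$ has to be written, and allow any computation on the coefficients free of charge. We prove that not one occurrence can be saved in either criterion of [7] (Theorems 2.2 and 5.1). We know of no earlier lower bound of this kind. We then show that the cubic total size disappears when intermediate results are stored. The elimination in [7], read as an algorithm, takes on the order of $k^2$ matrix operations, and we reduce this to the optimal order $k$ (Theorem 2.4).

Several known ideas enter the proofs. Our example is a direct sum of Gabriel's interval representations [6]. The lower bound uses Higman's linearization [9], an adaptation of generalized Wong sequences [10], and a triangular-pattern argument of the kind used for nondeterministic rank in communication complexity [14]. The upper bound uses the filtrations and the divide-and-conquer scheme of zigzag persistence [2, 3]. Its additional ingredient is a way to handle flags with $2^b$ steps in $O(b^3)$ matrix operations, without pivoting or branching.

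Section 2 states the results for (1.1). Sections 3 and 4 contain their proofs, and Section 5 deals with (1.2).

We write $\mathbb H$ for the real quaternion algebra, and $r(A)$, $A^*$, $A^\dagger$ for the rank, conjugate transpose and Moore–Penrose inverse of $A$. We put $L_A=I-A^\dagger A$ and $R_A=I-AA^\dagger$. Quaternion vector spaces are right spaces of columns, and $\operatorname{im}A$ is the column space of $A$. For quaternion linear algebra, see [11].

## 2. The main results

We first recall He's criterion. For $1\le m\le n\le k$, consider the block tridiagonal matrix

$$\begin{pmatrix}0&B_m\\A_m&E_m&C_m\\&D_m&0&B_{m+1}\\&&A_{m+1}&-E_{m+1}&\ddots\\&&&\ddots&\ddots&B_n\\&&&&A_n&(-1)^{n-m}E_n&C_n\\&&&&&D_n&0\end{pmatrix}.$$

Remove either its first block row or its first block column, and also either its last block row or its last block column. This gives four matrices for each pair $(m,n)$, and $2k(k+1)$ matrices $H(E)$ in all.

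**Theorem 2.1** (He [7, Theorem 2.1]). *The system (1.1) is consistent if and only if $r(H(E))=r(H(0))$ for each of these matrices.*

**Definition 2.1.** Fix the coefficients of (1.1). A *formula* is an expression formed from the letters $E_1,\dots,E_k$ and constant quaternion matrices by sums, products and conjugate transposes. A *rank test* is a finite list of formulas whose ranks at $E$ determine, for every $E$, whether (1.1) is consistent.

The constants may depend on the coefficients in any way, for example through generalized inverses or simultaneous decompositions. The rule that turns the ranks into a decision is also arbitrary. Block matrices of formulas are formulas, because a block is put in place by multiplication with constants. Thus the definition covers rank equalities, rank inequalities and conditions such as $R_{A_1}E_1L_{D_1}=0$. It does not cover generalized inverses of matrices that involve $E$.

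Exactly $i(k+1-i)$ pairs $(m,n)$ satisfy $m\le i\le n$. So Theorem 2.1 is a rank test in which $E_i$ occurs $4i(k+1-i)$ times.

**Theorem 2.2.** *For every $k\ge1$ there are coefficients with entries in $\{0,1\}$, each with at most $24(k+1)^{10}$ rows and columns, for which every rank test contains $E_i$ at least*

$$4i(k+1-i)$$

*times, for each $i=1,\dots,k$. Hence the least total number of occurrences of right-hand sides in a rank criterion valid for all coefficients is exactly $\frac23k(k+1)(k+2)$.*

**Corollary 2.3.**

1. *Among rank criteria valid for all coefficients in which no formula contains the same $E_i$ twice, the least number of formulas involving $E$ is exactly $4\lfloor (k+1)^2/4\rfloor$.*
2. *For the coefficients of Theorem 2.2, formulas for $X_1,\dots,X_{k+1}$ that solve (1.1) whenever it is consistent contain $E_i$ at least $2i(k+1-i)$ times in total.*

A *program* is a finite sequence of matrices. Each term is one of the given matrices, an identity or zero matrix, the sum, difference or product of two earlier terms, or the Moore–Penrose inverse of an earlier term. Unlike a formula, a program may use an intermediate result many times.

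**Theorem 2.4.** *There is an absolute constant $c$ with the following property. For every $k$ there is a program of length at most $ck$, independent of the sizes and entries of the given matrices, whose output $\mathcal G(E)=(X_1,\dots,X_{k+1})$ solves (1.1) whenever (1.1) is consistent. The map $\mathcal G$ is real-linear, and Moore–Penrose inverses are taken only of matrices that depend on the coefficients alone.*

Consistency is then decided by substituting $\mathcal G(E)$ into the $k$ equations. Let $\mathcal L(Y)$ denote the left-hand side of (1.1) at $Y=(Y_1,\dots,Y_{k+1})$. The general solution of a consistent system is $Y+\mathcal G(E-\mathcal L(Y))$ with $Y$ arbitrary. The order $k$ cannot be lowered, since the program must read all the $E_i$.

## 3. Proof of Theorem 2.2

The first lemma is the usual linearization, with the occurrences counted.

**Lemma 3.1.** *For every formula $F$ there is a matrix $\Phi(E)$ such that $r(\Phi(E))-r(F(E))$ is constant, and $\Phi(E)$ is a constant plus one term $PE_iQ$ or $PE_i^*Q$ for each occurrence of a letter $E_i$ in $F$, with $P,Q$ constant.*

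*Proof.* We show by induction that $F=S\Lambda^{-1}T$, where $S,T$ are constant and $\Lambda$ has the stated form and is invertible for every $E$. This is clear for constants. For the other cases use

$$E_i=\begin{pmatrix}I&0\end{pmatrix}\begin{pmatrix}I&-E_i\\0&I\end{pmatrix}^{-1}\begin{pmatrix}0\\I\end{pmatrix},\qquad F^*=T^*(\Lambda^*)^{-1}S^*,$$

$$F_1+F_2=\begin{pmatrix}S_1&S_2\end{pmatrix}\begin{pmatrix}\Lambda_1&0\\0&\Lambda_2\end{pmatrix}^{-1}\begin{pmatrix}T_1\\T_2\end{pmatrix},$$

$$F_1F_2=\begin{pmatrix}S_1&0\end{pmatrix}\begin{pmatrix}\Lambda_1&-T_1S_2\\0&\Lambda_2\end{pmatrix}^{-1}\begin{pmatrix}0\\T_2\end{pmatrix}.$$

Now take $\Phi=\begin{pmatrix}\Lambda&T\\S&0\end{pmatrix}$. ∎

**Lemma 3.2.** *Let $M$ and $\Delta$ be quaternion matrices of the same size. Then $r(M+\lambda\Delta)\ge r(M)$ for all small real $\lambda$. Equality holds for all small real $\lambda$ if and only if*

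$$R_M\Delta(M^\dagger\Delta)^jL_M=0\qquad\text{for all }j\ge0. \tag{3.1}$$

*Proof.* By the singular value decomposition we may assume that $M=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ invertible. For small $\lambda$, taking the Schur complement of the leading block gives

$$r(M+\lambda\Delta)=r(M)+r\big(\lambda R_M\Delta(I+\lambda M^\dagger\Delta)^{-1}L_M\big).$$

Expand the inverse as a power series in $\lambda$. ∎

The next lemma is the main tool. It finds directions outside a given subspace in which a rank does not change, using only subspaces of $\mathbb H^t$, where $t$ is the number of occurrences. For real column vectors put $u\circ v=uv^T+vu^T$.

**Lemma 3.3.** *Let $\sim$ be a symmetric relation on a finite set $\Omega$, and let $\mathbb R^n=\bigoplus_{x\in\Omega}U_x$ with $\dim U_x>12t^2(t+1)|\Omega|$. Let $\mathcal S$ be the real span of all $u\circ v$ with $u\in U_x$, $v\in U_y$ and $x\sim y$. Suppose that*

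$$\Phi(Z)=M+\sum_{a=1}^tP_aZQ_a,$$

*with quaternion matrices $M,P_a,Q_a$, satisfies $r(\Phi(Z))\le r(M)$ for all $Z\in\mathcal S$. Then there are nonzero vectors $u_x\in U_x$ and subspaces $V_x\subseteq\mathbb H^t$ with the following properties, where $W_x=\sum_{y\sim x}V_y$.*

1. *If $u^TQ_a=0$ for all $u\in U_x$, then the $a$th coordinate vanishes on $V_x$.*
2. *If $x\ne y$, $V_x\subseteq W_y$ and $V_y\subseteq W_x$, then $r(\Phi(\lambda\,u_x\circ u_y))=r(M)$ for all small real $\lambda$.*

*Proof.* The case $t=0$ is trivial. For $w\in\mathbb R^n$ put

$$P(w)=\begin{pmatrix}P_1w&\cdots&P_tw\end{pmatrix},\qquad Q(w)=\begin{pmatrix}w^TQ_1\\\vdots\\w^TQ_t\end{pmatrix},\qquad G(w)=Q(w)M^\dagger P(w).$$

Then $\Phi(u\circ v)-M=P(u)Q(v)+P(v)Q(u)$.

**Step 1.** We choose an indexed family of nonzero vectors, with $t+1$ members in each $U_x$, such that members $w,w'$ with different indices satisfy

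$$Q(w)M^\dagger P(w')=0,\qquad P(w)^*R_MP(w')=0. \tag{3.2}$$

Choose them one at a time. Each earlier member imposes $3t^2$ quaternion equations on the next member, and hence at most $12t^2$ real linear equations. The assumption on $\dim U_x$ leaves a nonzero choice.

**Step 2.** A *path* is a sequence $w_0,\dots,w_\ell$ of members with distinct indices such that $w_j\in U_{x_j}$ and $x_{j-1}\sim x_j$. We claim that every path with $\ell\ge1$ satisfies

$$T:=R_MP(w_\ell)G(w_{\ell-1})\cdots G(w_1)Q(w_0)L_M=0. \tag{3.3}$$

For real $\lambda_1,\dots,\lambda_\ell$, the matrix $Z=\sum_j\lambda_j\,w_j\circ w_{j-1}$ lies in $\mathcal S$. By Lemma 3.2, $\Delta=\Phi(Z)-M$ satisfies $R_M\Delta(M^\dagger\Delta)^{\ell-1}L_M=0$.

By the first equality in (3.2), this product expands as a sum over the walks of length $\ell$ along the path. Only two walks use each edge exactly once. The coefficient of $\lambda_1\cdots\lambda_\ell$ therefore gives $T+T'=0$, where $T'$ is the product (3.3) for the reversed path. Since $T'$ begins with $R_MP(w_0)$, the second equality in (3.2) gives $T^*T'=0$. Thus $T^*T=0$, which proves (3.3).

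**Step 3.** Start with all $V_x=0$ and no member marked. As long as some unmarked member $w\in U_x$ satisfies

$$\operatorname{im}(Q(w)L_M)+G(w)W_x\not\subseteq V_x,$$

add the left-hand side to $V_x$, mark $w$, and update the spaces $W_y$. Each such move raises $\dim V_x$, so at most $t$ members are marked in each $U_x$. When the process stops, let $u_x$ be an unmarked member in $U_x$. Then

$$\operatorname{im}(Q(u_x)L_M)\subseteq V_x,\qquad G(u_x)W_x\subseteq V_x. \tag{3.4}$$

Everything added to $V_x$ lies in $\operatorname{im}Q(w)$ for some $w\in U_x$, which proves (1).

By induction on the moves, $V_x$ is spanned by columns of matrices $G(w_m)\cdots G(w_1)Q(w_0)L_M$, where $m\ge0$ and $w_0,\dots,w_m$ is a path of marked members ending in $U_x$. If $y\sim x$, the unmarked member $u_x$ can be appended to any such path ending in $U_y$. Hence (3.3) yields

$$R_MP(u_x)W_x=0. \tag{3.5}$$

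**Step 4.** Let $x,y$ be as in (2), and put $\Delta=P(u_x)Q(u_y)+P(u_y)Q(u_x)$. By (3.2), the left-hand side of (3.1) is a sum of two products

$$R_MP(\cdot)G(\cdot)\cdots G(\cdot)Q(\cdot)L_M$$

whose arguments alternate between $u_x$ and $u_y$. Read such a product from the right. By (3.4) and the two inclusions in (2), the image lies in $W_y$ after a factor $Q(u_x)$ or $G(u_x)$, and in $W_x$ after a factor $Q(u_y)$ or $G(u_y)$. The product is therefore zero by (3.5). Lemma 3.2 now gives (2). ∎

**Proof of Theorem 2.2.** For $1\le p\le 2k+1$, let $\Omega_p$ be the set of integer intervals in $\{1,\dots,2k+1\}$ that contain $p$. Thus $|\Omega_p|=p(2k+2-p)\le(k+1)^2$. Put $d=24(k+1)^8$.

The matrices $A_i$ and $C_i$ consist of $d\times d$ blocks, with block rows indexed by $\Omega_{2i}$. The block columns of $A_i$ are indexed by $\Omega_{2i-1}$, and those of $C_i$ by $\Omega_{2i+1}$. In both matrices, the block $(\alpha,\beta)$ is $I_d$ if $\alpha=\beta$ and zero otherwise. Put

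$$B_i=A_i^T,\qquad D_i=C_i^T. \tag{3.6}$$

Fix $i$, set $E_j=0$ for $j\ne i$, and let $N=|\Omega_{2i}|=4i(k+1-i)$. Call a pair $(\alpha,\beta)$ of intervals in $\Omega_{2i}$ *blocked* if both endpoints of $\alpha\cap\beta$ are even, and *free* otherwise. We need two facts.

**Fact 1.** *The system is consistent if and only if the block $E_i[\alpha,\beta]$ is zero for every blocked pair.*

The system splits into one subsystem for each pair of intervals:

$$X_j[\alpha,\beta]+X_{j+1}[\alpha,\beta]=E_j[\alpha,\beta]\qquad(2j\in\alpha\cap\beta).$$

Here $X_j[\alpha,\beta]$ is present only when $2j-1\in\alpha\cap\beta$. Subsystems with $2i\notin\alpha\cap\beta$ are homogeneous. For a blocked pair, the alternating sum of the equations gives $E_i[\alpha,\beta]=0$. For a free pair, assign $\pm E_i[\alpha,\beta]$ alternately to the unknowns between position $2i$ and an odd endpoint, and zero to the others. This solves the subsystem.

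**Fact 2.** *There are an involution $\alpha\mapsto\bar\alpha$ of $\Omega_{2i}$ without fixed points and an ordering $\alpha_1,\dots,\alpha_N$ of $\Omega_{2i}$ such that $(\alpha_s,\bar\alpha_s)$ is blocked for every $s$, while $(\alpha_s,\bar\alpha_{s'})$ is free whenever $s'<s$.*

Encode $[a,b]\in\Omega_{2i}$ by the pair

$$(a,a')=(a,2k+2-b)\in\{1,\dots,2i\}\times\{1,\dots,2(k+1-i)\}.$$

A pair of intervals is blocked exactly when both coordinatewise maxima are even. Let the bar exchange $2m-1$ and $2m$ in each coordinate. Then $(\alpha,\bar\alpha)$ is blocked.

Put $f(a)=(-1)^aa$. If $\max(a,\bar c)$ is even, then $f(a)\ge f(c)$. Indeed, for even $c$ the hypothesis forces $a$ to be even and $a\ge c$. For odd $c$ it forces $a$ to be even or $a\le c$.

Give the interval $(a,a')$ the weight $f(a)+f(a')$. Since $f$ is injective, a blocked pair $(\alpha,\bar\beta)$ with $\alpha\ne\beta$ has $\alpha$ strictly heavier than $\beta$. Any ordering by nonincreasing weight proves Fact 2.

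Now suppose that a rank test $F_1,\dots,F_q$ contains $E_i$ only $t<N$ times. Put $F=\operatorname{diag}(F_1,\dots,F_q)$, regarded as a function of $E_i$. Among the real matrices $E_i$ whose blocked blocks vanish, choose $E^0$ with $r(F(E^0))$ maximal.

Substitute $E_i=E^0+Y$ in Lemma 3.1, with $Y$ real. We obtain a constant $M$, together with $t_1$ terms $PYQ$ and $t_2$ terms $PY^TQ$, where $t_1+t_2=t$. Write

$$Z=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\qquad Y=\begin{pmatrix}I&0\end{pmatrix}Z\begin{pmatrix}0\\I\end{pmatrix},\qquad Y^T=\begin{pmatrix}0&I\end{pmatrix}Z\begin{pmatrix}I\\0\end{pmatrix}.$$

The block rows of $Z$ are indexed by $\Omega=\Omega_{2i}\times\{1,2\}$. Let $U_x$ be the corresponding coordinate spaces, and relate $(\alpha,1)$ and $(\beta,2)$ when $(\alpha,\beta)$ is free. Lemma 3.3 applies, by the choice of $E^0$ and because $12t^2(t+1)\cdot2N<24N^4\le d$.

By Lemma 3.3(1), all the spaces $V_{(\beta,2)}$ lie in one subspace of dimension $t_1$. All the spaces $V_{(\alpha,1)}$ lie in one subspace of dimension $t_2$. By Fact 2,

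$$W_{(\alpha_s,1)}\supseteq\sum_{s'<s}V_{(\bar\alpha_{s'},2)},\qquad W_{(\bar\alpha_s,2)}\supseteq\sum_{s'>s}V_{(\alpha_{s'},1)}.$$

If $V_{(\bar\alpha_s,2)}\not\subseteq W_{(\alpha_s,1)}$, then adding $V_{(\bar\alpha_s,2)}$ raises the dimension of the first sum. This happens for at most $t_1$ indices $s$. In the same way, $V_{(\alpha_s,1)}\not\subseteq W_{(\bar\alpha_s,2)}$ for at most $t_2$ indices. Since $t_1+t_2<N$, both inclusions hold for some $s$.

Lemma 3.3(2) now gives a nonzero real matrix $Y$, supported in the block $(\alpha_s,\bar\alpha_s)$, such that

$$r(F(E^0+\lambda Y))=r(F(E^0))$$

for all small $\lambda$. By continuity, no $r(F_j)$ can decrease near $E^0$. Their sum is unchanged, so each of them is unchanged. But by Fact 1 the system is consistent at $E^0$ and inconsistent at $E^0+\lambda Y$ for $\lambda\ne0$. This contradicts the definition of a rank test.

The last assertion follows from Theorem 2.1 and $\sum_{i=1}^k4i(k+1-i)=\frac23k(k+1)(k+2)$. ∎

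**Proof of Corollary 2.3.** (1) Theorem 2.2 gives the lower bound $\nu=\max_i4i(k+1-i)=4\lfloor(k+1)^2/4\rfloor$.

For the upper bound, attach the interval $[m,n]$ to each matrix $H$ of Theorem 2.1. No point lies in more than $\nu$ of these intervals. Greedy colouring in order of left endpoints therefore divides the matrices into $\nu$ classes, with disjoint intervals in each class. After a permutation of its blocks, $H(E)$ is block triangular with the $E_i$ in the off-diagonal corner, so $r(H(E))\ge r(H(0))$. Hence the equalities in one class are equivalent to the single equality for their block diagonal sum.

(2) Suppose the formulas contain $E_i$ a total of $t$ times. The $k$ residuals $E_j-A_jX_jB_j-C_jX_{j+1}D_j$ form a rank test containing $E_i$ at most $2t+1$ times. Thus $2t+1\ge4i(k+1-i)$, and the right-hand side is even. ∎

The system of Wang and Xie [13] contains (1.1) as a special case, so the lower bound applies to it as well.

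We have not optimized the size $24(k+1)^{10}$, but some growth with $k$ is necessary. Every real-linear map from quaternion matrices with $q$ columns to quaternion column vectors is a sum of $4q$ terms $PEQ$. Since consistency is a real-linear condition on $E$, there is always a rank test with $4q$ occurrences of an $E_i$ that has $q$ columns.

## 4. Proof of Theorem 2.4

A *$b$-grading* of $V=\mathbb H^n$ is a list $e=(e_1,\dots,e_b)$ of commuting idempotent matrices. For a label $\lambda\in\{0,1\}^b$, put

$$e[\lambda]=\prod_{\lambda_j=0}e_j\prod_{\lambda_j=1}(I-e_j),\qquad V_\lambda=\operatorname{im}e[\lambda].$$

Then $V=\bigoplus_\lambda V_\lambda$, where some pieces may be zero. Labels are ordered lexicographically. The *flag* of the grading consists of the spaces $V_{\le\lambda}=\bigoplus_{\mu\le\lambda}V_\mu$.

Let $V$ and $W$ have $b$-gradings $e$ and $f$. A matrix $X:W\to V$ has blocks $X_{\lambda\mu}=e[\lambda]Xf[\mu]$. It is *triangular* if $X_{\lambda\mu}=0$ for $\lambda>\mu$, that is, if $XW_{\le\lambda}\subseteq V_{\le\lambda}$ for all $\lambda$. The triangular part $\tau X=\sum_{\lambda\le\mu}X_{\lambda\mu}$ is computed in $O(b)$ operations by

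$$X^{(0)}=X,\qquad X^{(j)}=e_jX^{(j-1)}f_j+(I-e_j)X^{(j-1)}(I-f_j),$$

$$\tau X=X-\sum_{j=1}^b(I-e_j)X^{(j-1)}f_j.$$

It is classical that two flags have a common splitting. We need to find one with few operations.

**Lemma 4.1.** *A program of length $O(b^3)$ transforms any two $b$-gradings $e,f$ of one space into $b$-gradings that have the same respective flags and commute with each other.*

*Proof.* We treat the pairs $(e_m,f_n)$ for $n=1,\dots,b$ and, for each $n$, for $m=1,\dots,b$. Assume that all earlier pairs commute. Put $p=e_m$, $q=f_n$ and

$$\mathcal K=\{e_1,\dots,e_{m-1},f_1,\dots,f_{n-1}\}.$$

The members of $\mathcal K$ commute with each other and with $p$ and $q$.

Let $u=(I-p)q$. Starting from $u^\dagger$, apply the map $Y\mapsto\kappa Y\kappa+(I-\kappa)Y(I-\kappa)$ for each $\kappa\in\mathcal K$. The result $v$ commutes with $\mathcal K$. Since $u$ commutes with $\mathcal K$, we still have $uvu=u$. Define

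$$p'=p-pqv(I-p),\qquad q'=p'qp'+(I-p')q(I-p').$$

From $pp'=p'$ and $p'p=p$ we see that $p'$ is an idempotent with image $\operatorname{im}p$. From $u(I-vu)=0$ we get

$$p'q=pq(I-vu)=q(I-vu),$$

so $p'$ leaves $\operatorname{im}q$ invariant. Hence $q'$ maps into $\operatorname{im}q$ and is the identity there. Thus $q'$ is an idempotent with image $\operatorname{im}q$, and it commutes with $p'$.

Put $g=I+p-p'$ and $h=I+q-q'$. Both commute with $\mathcal K$, and

$$g^{-1}=I-p+p',\qquad h^{-1}=I-q+q',\qquad gpg^{-1}=p',\qquad hqh^{-1}=q'.$$

The matrix $g-I=p(g-I)(I-p)$ preserves the first $m-1$ digits of an $e$-label and lowers the $m$th. So $g$ preserves the flag of $e$. Likewise $h$ preserves the flag of $f$.

Replace every $e_j$ by $ge_jg^{-1}$ and every $f_j$ by $hf_jh^{-1}$. Now $e_m$ and $f_n$ commute. Each earlier pair still commutes, because one of its members lies in $\mathcal K$. Each of the $b^2$ pairs costs $O(b)$ operations. ∎

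For even $b$, let $o$ be the label $0101\cdots01$. A *$b$-link* between matrices $X:W\to V$ and $X':W'\to V'$ is given by $b$-gradings of the four spaces and by isomorphisms $\phi:V_o\to V'_o$ and $\psi:W_o\to W'_o$. We store $\phi,\psi$ and their inverses $\phi^-,\psi^-$ as matrices that vanish on all other pieces. Put

$$\Theta(X)=\phi X\psi^-,\qquad \Theta^-(X')=\phi^-X'\psi.$$

The link is the relation

$$\mathcal R=\{(X,X'):\ X\text{ and }X'\text{ are triangular and }\Theta(X)=X'_{oo}\}. \tag{4.1}$$

The last condition is equivalent to $X_{oo}=\Theta^-(X')$, so the converse of a link is a link. An *affine link* is a translate $(z,z')+\mathcal R$, stored together with its base point $(z,z')$.

The *composite* of two relations consists of the pairs $(X,X'')$ for which some middle term $X'$ has $(X,X')$ in the first and $(X',X'')$ in the second.

**Lemma 4.2.** *If the composite of two affine $b$-links is nonempty, then it is an affine $(b+2)$-link, whose data are computed by a program of length $O(b^3)$. For any pair in the composite, a further $O(b)$ operations give a middle term.*

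*Proof.* Let $\mathcal R_1,\mathcal R_2$ be the underlying links, with middle spaces $V',W'$. Subscripts $1$ and $2$ refer to these links.

**Step 1.** Apply Lemma 4.1 to the two gradings of $V'$ and to the two gradings of $W'$. Triangularity depends only on the flags. For triangular $X'$, the block $X'_{oo}$ represents the induced map

$$W'_{\le o}/W'_{<o}\longrightarrow V'_{\le o}/V'_{<o}.$$

So (4.1) is unchanged if we identify the old and new pieces with label $o$ through these quotients. Explicitly, if $\tilde e$ is the new first grading of $V'$, we replace $\phi_1$ by $\tilde e[o]\phi_1$ and $\phi_1^-$ by $\phi_1^-\tilde e[o]$. The other isomorphisms are treated in the same way.

We now have joint decompositions $V'=\bigoplus V'_{\lambda,\mu}$ and $W'=\bigoplus W'_{\lambda,\mu}$. On matrices $W'\to V'$, let $\tau_j$ take the triangular part and $\pi_j$ the $oo$ block for the $j$th gradings. Each of these four projections keeps certain blocks of the joint decomposition. Hence they commute, and $\tau_j\pi_j=\pi_j$.

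**Step 2.** Given $X$ and $X''$, put $Y_1=\Theta_1(X)$ and $Y_2=\Theta_2^-(X'')$, so that $\pi_jY_j=Y_j$. The pair $(X,X'')$ lies in the composite of $\mathcal R_1$ and $\mathcal R_2$ if and only if

$$X,\ X''\text{ are triangular},\qquad\tau_2Y_1=Y_1,\qquad\tau_1Y_2=Y_2,\qquad\pi_2Y_1=\pi_1Y_2. \tag{4.2}$$

Indeed, a middle term is precisely a matrix with $\tau_jX'=X'$ and $\pi_jX'=Y_j$ for $j=1,2$, provided that $X$ and $X''$ are triangular. These equalities imply (4.2). Conversely, under (4.2) they are satisfied by

$$X'=Y_1+Y_2-\pi_2Y_1. \tag{4.3}$$

**Step 3.** We show that (4.2) defines a link. Give $V_\lambda$ the new label $00\lambda$ if $\lambda<o$, and $10\lambda$ if $\lambda>o$. Split $V_o$ into the pieces $\phi_1^-(V'_{o,\mu})$, with labels $01\mu$. Treat $W$ in the same way. Then $X$ is triangular for the new gradings exactly when it is triangular for the old ones and $\tau_2Y_1=Y_1$.

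Make the symmetric construction on $V''$ and $W''$, where the pieces $\phi_2(V'_{\lambda,o})$ and $\psi_2(W'_{\lambda,o})$ receive the label $01\lambda$. The new distinguished label is $01o$. The new isomorphisms are $\phi_2\phi_1$ and $\psi_2\psi_1$, with inverses $\phi_1^-\phi_2^-$ and $\psi_1^-\psi_2^-$. For these data, the last condition in (4.1) reads $\Theta_2(\pi_2Y_1)=\Theta_2(\pi_1Y_2)$. Since $\Theta_2$ is injective on the range of $\pi_2$, this is the last condition in (4.2).

To compute the new grading of $V$, let $e$ be its old grading and $e'$ the second grading of $V'$. The matrix $e_>=\sum_{\lambda>o}e[\lambda]$ takes $O(b)$ operations, by grouping the labels according to the first digit in which they differ from $o$. The new idempotents are

$$I-e_>,\qquad I-e[o],\qquad (I-e[o])e_j+\phi_1^-e'_j\phi_1\quad(j=1,\dots,b).$$

The other three spaces are handled likewise.

**Step 4.** Let the affine links be $(z,z_1')+\mathcal R_1$ and $(z_2',z'')+\mathcal R_2$. Since their composite is nonempty, $\delta=z_2'-z_1'$ lies in the sum of the ranges of $\tau_1$ and $\tau_2$. Thus $(1-\tau_2)(1-\tau_1)\delta=0$. Put $S_1=\tau_1\delta$ and $S_2=S_1-\delta$, so that $\tau_jS_j=S_j$. Then

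$$(y,y',y'')=\big(z+\Theta_1^-(S_1),\ z_1'+S_1,\ z''+\Theta_2(S_2)\big)$$

satisfies both affine relations, because $z_1'+S_1=z_2'+S_2$. Their composite is therefore the translate by $(y,y'')$ of the link in Step 3. A middle term for $(X,X'')$ is obtained by applying (4.3) to $(X-y,X''-y'')$ and adding $y'$. ∎

**Proof of Theorem 2.4.** The relation $X'=AX$ is a $2$-link. Give all of $W=W'$ the label $01$, and take

$$V_{00}=\operatorname{im}L_A,\quad V_{01}=\operatorname{im}A^\dagger A,\quad V'_{01}=\operatorname{im}AA^\dagger,\quad V'_{10}=\operatorname{im}R_A,$$

with $\phi=A$, $\phi^-=A^\dagger$ and $\psi=I$. Then (4.1) says $R_AX'=0$ and $AX=AA^\dagger X'$, as required.

The relation $X'=XB$ is also a $2$-link. Give all of $V=V'$ the label $01$, and take

$$W_{01}=\operatorname{im}BB^\dagger,\quad W_{10}=\operatorname{im}R_B,\quad W'_{00}=\operatorname{im}L_B,\quad W'_{01}=\operatorname{im}B^\dagger B,$$

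with $\phi=I$, $\psi=B^\dagger$ and $\psi^-=B$. Then (4.1) says $X'L_B=0$ and $XB=X'B^\dagger B$.

With auxiliary unknowns, the $i$th equation of (1.1) becomes a chain of four affine $2$-links:

$$Y_i=X_iB_i,\qquad Z_i=A_iY_i,\qquad Z_i=E_i-C_iY_i',\qquad Y_i'=X_{i+1}D_i.$$

The third has base point $(E_i,0)$, and the others have base point zero. Append identity relations until the number of links is a power of two, say $K$, with $K<8k$.

Compose neighbouring links along a balanced binary tree. If (1.1) is consistent, every composite is nonempty. At level $j$ we apply Lemma 4.2 to $K/2^j$ pairs of affine $2j$-links. The base point at the root gives values for the two end unknowns. Descending the tree, Lemma 4.2 supplies all the middle terms. The total length is

$$O\Big(K+\sum_{j\ge1}\frac{K}{2^j}(2j)^3\Big)=O(k).$$

The sequence of operations depends only on $k$, and every operation is defined whether or not the system is consistent. The gradings and isomorphisms depend only on the coefficients. The base points and middle terms are computed from them and depend real-linearly on $E$. ∎

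## 5. The size of solvability conditions to the system (1.2)

For $\eta\in\{\mathbf i,\mathbf j,\mathbf k\}$ put $A^{\eta*}=-\eta A^*\eta$. A matrix with $A=A^{\eta*}$ is called *$\eta$-Hermitian* [12]. A solution of (1.2) can exist only if every $E_i$ is $\eta$-Hermitian. Accordingly, a rank test for (1.2) is required to be correct only for such right-hand sides.

Under this assumption, the $k(k+1)$ equalities of [7, Theorem 4.1] form a rank test. They are the equalities of Theorem 2.1, with $B_i=A_i^{\eta*}$ and $D_i=C_i^{\eta*}$, in which the first block row is removed. So they contain $E_i$ exactly $2i(k+1-i)$ times.

**Theorem 5.1.** *For the matrices $A_i,C_i$ constructed in Section 3, every rank test for (1.2) contains $E_i$ at least $2i(k+1-i)$ times, for each $i$. Hence the least total number of occurrences in a rank criterion for (1.2), valid for all coefficients and all $\eta$-Hermitian right-hand sides, is exactly $\frac13k(k+1)(k+2)$.*

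*Proof.* The coefficients are real, so the equations in (1.2) are those of (1.1) with (3.6). Fix $i$, put $E_j=0$ for $j\ne i$, and let $E_i$ be real and symmetric. Such a matrix is $\eta$-Hermitian. The solution given in Fact 1 is real, and its symmetric part is again a solution. Thus (1.2) is solvable exactly when the blocked blocks of $E_i$ vanish.

Suppose that a rank test contains $E_i$ only $t<N/2$ times, where $N=4i(k+1-i)$. Let $F$ be the block diagonal sum of its formulas. Among the real symmetric matrices whose blocked blocks vanish, choose $E^0$ with $r(F(E^0))$ maximal. Apply Lemma 3.1 with $E_i=E^0+Z$ and $Z$ real symmetric. Then apply Lemma 3.3 with $\Omega=\Omega_{2i}$, where $\alpha\sim\beta$ means that $(\alpha,\beta)$ is free.

By Fact 2, $W_{\alpha_s}\supseteq\sum_{s'<s}V_{\bar\alpha_{s'}}$. Hence $V_{\bar\alpha}\not\subseteq W_\alpha$ for at most $t$ intervals $\alpha$. There are $N/2>t$ pairs $\{\alpha,\bar\alpha\}$, so one of them satisfies both $V_{\bar\alpha}\subseteq W_\alpha$ and $V_\alpha\subseteq W_{\bar\alpha}$.

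As in Section 3, Lemma 3.3(2) shows that all ranks in the test agree at $E^0$ and at $E^0+\lambda\,u_\alpha\circ u_{\bar\alpha}$ for small $\lambda\ne0$. The system is solvable at the first matrix and not at the second, a contradiction. Summing over $i$ gives the last assertion. ∎

Theorem 2.4 also carries over. As observed in [7], for $\eta$-Hermitian right-hand sides the map $X_j\mapsto(X_j+X_j^{\eta*})/2$ turns any solution of the equations in (1.2) into an $\eta$-Hermitian one. So the program of Section 4, followed by these $k+1$ averages, solves (1.2) whenever it is solvable.

## References

[1] J.K. Baksalary, R. Kala, The matrix equation $AXB+CYD=E$, *Linear Algebra Appl.* 30 (1980) 141–147.

[2] G. Carlsson, V. de Silva, Zigzag persistence, *Found. Comput. Math.* 10 (2010) 367–405.

[3] G. Carlsson, A. Dwaraknath, B. Nelson, Persistent and zigzag homology: a matrix factorization viewpoint, arXiv:1911.10693.

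[4] A. Dmytryshyn, V. Futorny, T. Klymchuk, V.V. Sergeichuk, Generalization of Roth's solvability criteria to systems of matrix equations, *Linear Algebra Appl.* 527 (2017) 294–302.

[5] A. Dmytryshyn, B. Kågström, Coupled Sylvester-type matrix equations and block diagonalization, *SIAM J. Matrix Anal. Appl.* 36 (2015) 580–593.

[6] P. Gabriel, Unzerlegbare Darstellungen I, *Manuscripta Math.* 6 (1972) 71–103.

[7] Z.H. He, Sylvester-type quaternion matrix equations with arbitrary equations and arbitrary unknowns, arXiv:2006.00189.

[8] Z.H. He, O.M. Agudelo, Q.W. Wang, B. De Moor, Two-sided coupled generalized Sylvester matrix equations solving using a simultaneous decomposition for fifteen matrices, *Linear Algebra Appl.* 496 (2016) 549–593.

[9] G. Higman, The units of group-rings, *Proc. London Math. Soc.* (2) 46 (1940) 231–248.

[10] G. Ivanyos, M. Karpinski, Y. Qiao, M. Santha, Generalized Wong sequences and their applications to Edmonds' problems, *J. Comput. System Sci.* 81 (2015) 1373–1386.

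[11] L. Rodman, *Topics in Quaternion Linear Algebra*, Princeton University Press, 2014.

[12] C.C. Took, D.P. Mandic, F. Zhang, On the unitary diagonalisation of a special class of quaternion matrices, *Appl. Math. Lett.* 24 (2011) 1806–1809.

[13] Q.W. Wang, M. Xie, A system of $k$ Sylvester-type quaternion matrix equations with $3k+1$ variables, arXiv:2007.14536.

[14] R. de Wolf, Nondeterministic quantum query and communication complexities, *SIAM J. Comput.* 32 (2003) 681–699.
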